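\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}
\usepackage{algorithm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\dt}{\Delta t}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\vlo}{v_{\min}}
\newcommand{\vhi}{v_{\max}}

\title{\LARGE \bf
The Exact Trade-off Between Spacing Error, Overshoot, and Settling Time in Platoons with Arbitrary Communication Topologies, with Application to Distributed Model Predictive Control
}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}

This paper determines how closely a platoon can follow a maneuvering leader whose trajectory is relayed over an arbitrary communication topology. For disturbance-free vehicles without input limits, and time headways that are whole numbers of timesteps, one explicit family of inequalities is necessary and sufficient for some causal controller, linear or not, to meet given bounds on peak spacing error, velocity overshoot, and settling time. The spacing policy is evaluated at the mean velocity over the headway, which makes no difference for constant distance spacing. On one periodic topology, nonlinear control attains the least spacing error with bounded overshoot, while linear time-invariant control with the same spacing error and settling times has overshoot growing linearly with the platoon length. We then consider heterogeneous vehicles that measure their own state and are subject to input limits and small disturbances. For leader velocities in a given range, a recursively feasible distributed model predictive control (DMPC) algorithm attains the same bounds, up to a disturbance term and additive constants in the leader's preview, the settling times, and the first gap. Neither these constants nor the horizon depend on the platoon length. In particular, if every vehicle hears a preceding one, DMPC can be made string stable, in the sense of length-independent gains, under both constant time headway and constant distance spacing.

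\end{abstract}


\section{INTRODUCTION}

A platoon saves fuel and road space only if its gaps stay small while the leader changes speed. News of such a change takes time to travel, so the last vehicle of a long platoon continues at the old speed well after the first has left it. The resulting position error has to be stored in the gaps and later removed by driving faster or slower than the leader. A designer therefore needs to know which combinations of spacing error, velocity overshoot, and settling time a given network and spacing policy permit.

A platoon is called string stable when its error gains are bounded independently of its length~\cite{ploeg2014}. Identical linear controllers that follow the predecessor at a constant distance headway (CDH) lack this property~\cite{seiler2004}, and a sufficient constant time headway (CTH) restores it~\cite{naus2010}. The negative result was extended to linear controllers with limited communication range in~\cite{middleton2010}, and to identical nonlinear controllers that have only relative measurements and face disturbances on all vehicles in~\cite{farnam2018}. Broadcasting the leader's state helps, but is sensitive to delay~\cite{liu2001}. In~\cite{peters2014}, particular linear leader-tracking schemes were shown to remain string stable under delayed broadcasts, so tight formations are known to be compatible with some delay. More recently, the input-constrained controller of~\cite{trakas2026} used a time headway to obtain unit velocity gain per link up to an offset, and the CDH design of~\cite{massow2026} contained amplification by limiting the platoon length. These results concern particular architectures or rule out classes of controllers. To our knowledge, the set of attainable performances has not been determined.

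In distributed model predictive control (DMPC), string stability was proved in~\cite{dunbar2012} for a target velocity that all vehicles know in advance. In~\cite{kianfar2015} it is inherited from a linear design while the constraints are inactive, and in~\cite{zhou2019} it is obtained by letting the vehicles optimize one after another. The algorithm of Zheng et al.~\cite{zheng2017} runs in parallel and learns the leader's velocity through its terminal constraint, but its guarantee is asymptotic stability. Shaham and Pad{\i}r~\cite{shaham2024} extended it to affine spacing policies and to every topology in which each vehicle hears a preceding one. They asked whether DMPC can be guaranteed string stable under CTH, expected that it cannot under CDH, and named uncertainty and packet loss as further open issues.

This paper characterizes the attainable set and uses it to design a DMPC algorithm. The main result, Theorem~\ref{thm:main}, is a necessary and sufficient condition over all causal controllers and all topologies, for disturbance-free vehicles without input limits, integer headways, and the spacing error defined in Section~\ref{sec:objective}. It also covers packet loss with bounded latency, and linear control cannot always attain it (Theorem~\ref{thm:linear}). By Theorem~\ref{thm:dmpc}, a DMPC algorithm with a fixed horizon attains every point of the set under input limits and small disturbances, up to a disturbance term and offsets that do not depend on the platoon length. It requires a bounded range of leader velocities, a fixed preview of the leader's trajectory, and, as in~\cite{shaham2024}, that each vehicle measures its own state. This gives string stable DMPC under both CTH and CDH (Corollary~\ref{cor:string}). In contrast, on nearest-neighbor topologies the terminal constraint of~\cite{shaham2024} becomes infeasible in long platoons for every headway but one (Theorem~\ref{thm:old}).


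\section{PLATOON MODELING}

\subsection{Vehicle Dynamics}

Vehicle $0$ is a virtual leader and vehicles $1,\ldots,N$ follow it in order. Follower $i$ has state $x_i=(p_i,v_i,a_i)$, output $y_i=(p_i,v_i)$, and dynamics
\begin{equation}
\label{eq:dyn}
\begin{gathered}
x_i(t+1)=A_ix_i(t)+B_iu_i(t)+w_i(t),\\
A_i=\begin{bmatrix}1&\dt&0\\0&1&\dt\\0&0&1-\frac{\dt}{\tau_i}\end{bmatrix},\quad
B_i=\begin{bmatrix}0\\0\\ \frac{\dt}{\tau_i}\end{bmatrix},
\end{gathered}
\end{equation}
where $\dt\le\tau_i\le\tau_{\max}$ and $w_i$ is a disturbance. This is the model of~\cite{shaham2024}, with $B_i$ scaled so that $u_i$ is the desired acceleration. Input limits, when imposed, are $|u_i|\le\bar u_i$. Let $D$ denote the forward difference. When $w_i=0$, every position sequence is a trajectory of~\eqref{eq:dyn}, with
\begin{equation}
\label{eq:flat}
v_i=\frac{Dp_i}{\dt},\quad a_i=\frac{Dv_i}{\dt},\quad
u_i=\frac{Dv_i}{\dt}+\tau_i\frac{D^2v_i}{\dt^2}.
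\end{equation}
A \emph{maneuver} is a sequence $p_0:\Z\to\R$ whose velocity $v_0=Dp_0/\dt$ is constant for all sufficiently negative $t$.

\subsection{Communication Topology}

The topology is a directed graph on $\{0,\ldots,N\}$ in which every follower can be reached from the leader. An edge $(j,i)$ carries arbitrary messages from $j$ to $i$ with a delay of one or more timesteps. A sensor on $i$ that observes $j$ also counts as an edge. We write $\mathcal I_i$ for the set of vehicles that $i$ hears, and $\ell_i$ for the least total delay of a path from $0$ to $i$. With unit delays, the predecessor following (PF) and bidirectional (BD) topologies both have $\ell_i=i$.

The leader has a preview of $\pi\ge0$ timesteps, meaning that it releases $p_0(t+\pi)$ at timestep $t$. Hence $u_i(t)$ can depend on $p_0$ only up to timestep $t+\pi-\ell_i$. Since $u_i(t)$ first affects $p_i(t+3)$, we define the \emph{latency}
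\begin{equation*}
d_i=\ell_i+3-\pi .
\end{equation*}
A \emph{causal controller} is any rule that assigns sequences $p_1,\ldots,p_N$ to each maneuver so that $p_i(t)$ depends only on $p_0$ up to timestep $t-d_i$. In the absence of disturbances, every deterministic control law on the network that starts in formation defines such a rule. Conversely, without input limits, each such rule can be implemented by relaying the leader's data and applying~\eqref{eq:flat}.

\subsection{Platooning Control Objective}
\label{sec:objective}

Follower $i$ has standstill distance $\delta$ and time headway $\theta_i\dt$. Unless stated otherwise, $\theta_i\ge0$ is an integer, and CDH is the case $\theta_i=0$. Let $\Theta_i=\theta_1+\cdots+\theta_i$, with $\Theta_0=0$. The spacing error is
\begin{equation}
\label{eq:error}
e_i(t)=p_{i-1}(t)-p_i(t+\theta_i)-\delta .
\end{equation}
This is the affine policy evaluated at the follower's mean velocity over its headway, or equivalently the delay-based policy of~\cite{besselink2017}. It equals the instantaneous error $p_{i-1}-p_i-\theta_i\dt\,v_i-\delta$ when $\theta_i\le1$. In general the two differ by at most $\theta_i(\theta_i-1)\dt^2\sup|a_i|/2$, which is $3\,$cm for the simulation parameters of~\cite{shaham2024}.

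A \emph{specification} consists of spacing gains $\varepsilon_1,\ldots,\varepsilon_N\ge0$, an overshoot $\eta\ge0$, and integer settling times $s_i>d_i$. A controller \emph{meets it on} $[\vlo,\vhi]$ if the following holds for every maneuver with velocities in that interval. With $W=\vhi-\vlo$, for all followers $i$ and all $t$,
\begin{gather}
|e_i(t)|\le\varepsilon_i\dt\,W,\label{eq:spec_gap}\\
\vlo-\eta W\le v_i(t)\le\vhi+\eta W,\label{eq:spec_vel}
\end{gather}
and if $v_0(t)=v$ for all $t\ge T$, then for all $t\ge T+s_i$,
\begin{equation}
\label{eq:spec_settle}
p_i(t)=p_0(T)+(t-T-\Theta_i)\dt\,v-i\delta .
\end{equation}
Equation~\eqref{eq:spec_settle} places vehicle $i$ at its desired position behind the leader. String stability means that $\varepsilon_i$ and $\eta$ are bounded independently of $i$ and $N$.


\section{THE DISTRIBUTED MODEL PREDICTIVE CONTROL ALGORITHM}

In this section, we turn a causal controller, called the \emph{generator}, into a DMPC algorithm that respects input limits. Optimal generators are constructed in Sections~\ref{sec:analysis} and~\ref{sec:examples}.

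Fix a horizon $H\ge3$ and a smoothing length $L\ge1$, and write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. If the generator produces $p_i^\circ$, the reference position is the convolution
\begin{equation}
\label{eq:ref}
p_i^r=\kappa*p_i^\circ,\qquad \kappa(k)=(L-|k|)^+/L^2 .
\end{equation}
The reference state $x_i^r$ and input $u_i^r$ follow from~\eqref{eq:flat}, and a tilde denotes the deviation from the reference. At timestep $t$, the algorithm needs $p_i^r$ up to $t+H+2$, and hence $p_0$ up to $t+H+L+1-d_i$. A generator designed for preview $\pi$ is therefore run with preview $\pi+H+L-2$.

Let $w_i(t)$ lie in a compact set $\mathcal W_i$. The algorithm starts at $t=0$, and we treat the initial deviation as a disturbance by setting $w_i(-1)=\tilde x_i(0)\in\mathcal W_i$. The pair $(A_i,B_i)$ is controllable, so there is a matrix $K_i\in\R^{H\times3}$ for which $K_iw$ is the least-norm input sequence steering the state $w$ to zero in $H$ steps. Following the constraint tightening of~\cite{chisci2001,richards2006}, define
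\begin{equation*}
\gamma_i(k)=\sum_{l=0}^{k-1}\max_{w\in\mathcal W_i}|(K_iw)(l)| .
\end{equation*}
As in~\cite{zheng2017,shaham2024}, the superscripts $p$, $\star$, and $a$ mark predicted, optimal, and assumed trajectories. Vehicle $i$ solves
\begin{equation}
\label{eq:opt}
\begin{array}{ll}
\text{min.}&\sum\limits_{k=0}^{H-1}\Big(q_{i,i}\|\tilde y^p(k)-\tilde y_i^a(k)\|+r_i\tilde u^p(k)^2\\
&\qquad+\sum\limits_{j\in\mathcal I_i}q_{i,j}\|\tilde y^p(k)-\tilde y_j^a(k)\|\Big)\\
\text{s.t.}&\tilde x^p(0)=\tilde x_i(t),\quad\tilde x^p(H)=0,\\
&\tilde x^p(k+1)=A_i\tilde x^p(k)+B_i\tilde u^p(k),\\
&|u_i^r(t+k)+\tilde u^p(k)|\le\bar u_i-\gamma_i(k),
\end{array}
\end{equation}
where $k=0,\ldots,H-1$, $r_i>0$, $q_{i,j}\ge0$, and $\|\cdot\|$ is any fixed norm. The procedure is summarized in Algorithm~\ref{alg:dmpc}, where $S$ shifts an input sequence forward by one step and appends a zero.

\begin{algorithm}
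\caption{Platoon DMPC with a causal generator}\label{alg:dmpc}
\textbf{Initialization:} $\tilde u_{i,-1}^\star=0$. The sequence $\tilde y_j^a$ of a neighbor is zero until a plan is received from it, and $\tilde y_0^a=0$.\\
\textbf{DMPC loop:} For $t=0,1,\ldots$, each follower $i$ in parallel:
\begin{enumerate}
\item Updates its reference~\eqref{eq:ref}, measures $x_i(t)$, and recovers $w_i(t-1)$.
\item Sets $\tilde u_{i,t}^a=S\tilde u_{i,t-1}^\star+K_iw_i(t-1)$, and lets $\tilde y_i^a$ be the output this input produces from $\tilde x_i(t)$.
\item Solves~\eqref{eq:opt} and applies $u_i^r(t)+\tilde u_{i,t}^\star(0)$.
\item Sends its shifted optimal output deviation and the leader's data to the vehicles that hear it.
\end{enumerate}
\end{algorithm}


\section{STRING STABILITY ANALYSIS}
\label{sec:analysis}

This section first shows why a new terminal constraint is needed, then reduces the performance of Algorithm~\ref{alg:dmpc} to that of its generator, and finally determines what a generator can achieve.

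\subsection{Terminal Constraint Analysis}

\begin{theorem}
\label{thm:old}
Apply the algorithm of~\cite{shaham2024} to~\eqref{eq:dyn} with $w_i=0$, $|u_i|\le\bar u$, a fixed horizon, and the PF or BD topology. Let vehicles $2,\ldots,N$ use a real headway $\theta\dt\ne\dt$. Suppose the platoon starts in formation and the leader makes a fixed maneuver of finite duration that changes its velocity by $\Delta v\ne0$. Then, for all sufficiently large $N$, some local problem becomes infeasible.
\end{theorem}
\begin{proof}
Suppose all problems are feasible. Let $\hat p_i(t)$ and $\hat v_i(t)$ be the terminal position and velocity planned at timestep $t$, relative to the run without the maneuver. The terminal constraint of~\cite{shaham2024} advances the predecessor's previous terminal state by one step and subtracts the desired distance. Thus, for $i\ge2$,
\begin{align*}
\hat p_i(t+1)&=\hat p_{i-1}(t)+(1-\theta)\dt\,\hat v_{i-1}(t),\\
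\hat v_i(t+1)&=\hat v_{i-1}(t).
\end{align*}
Let $t_0$ be the first timestep at which vehicle $1$ sees the maneuver, and choose $t_1\ge t_0$ with $\hat v_1(t_1)=\Delta v$. These times and $\hat p_1(t_1)$ do not depend on $N$, and
\begin{equation}
\label{eq:jump}
\hat p_N(t_1+N-1)=\hat p_1(t_1)+(N-1)(1-\theta)\dt\,\Delta v .
\end{equation}
Vehicle $N$ receives no news before timestep $t_0+N-1$, so its input is zero until then. Its actual and planned accelerations are bounded by $\bar u$. The left side of~\eqref{eq:jump} is therefore at most $\bar u(t_1-t_0+H)^2\dt^2/2$ in magnitude, which is a contradiction for large $N$.
\end{proof}

\begin{remark}
The sign of $1-\theta$ in~\eqref{eq:jump} agrees with the simulations in~\cite{shaham2024}, where distant vehicles overshoot for $\theta=0$ and first slow down for $\theta=2$.
\end{remark}

\subsection{Analysis of the Local Problem}

\begin{assumption}
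\label{ass:dmpc}
The leader's velocity stays in an interval of length $W$, the generator satisfies~\eqref{eq:spec_vel}, and for each follower $i$,
\begin{gather}
q_{i,i}\ge\textstyle\sum_{j\in\mathcal I_i}q_{i,j},\label{eq:weights}\\
(1+2\eta)W\Big(\frac{1}{L\dt}+\frac{2\tau_i}{(L\dt)^2}\Big)\le\bar u_i-\gamma_i(H).\label{eq:margin}
\end{gather}
\end{assumption}

The weights used in the experiments of~\cite{shaham2024} satisfy~\eqref{eq:weights}. If the disturbances are small enough that $\bar u_i-\gamma_i(H)$ has a uniform positive lower bound, then~\eqref{eq:margin} holds for an $L$ that does not depend on $N$.

\begin{theorem}
\label{thm:dmpc}
If Assumption~\ref{ass:dmpc} holds, then:
\begin{enumerate}
\item[(a)] Problem~\eqref{eq:opt} is feasible for all $i$ and all $t\ge0$.
\item[(b)] There are constants $C$ and $\lambda<1$, depending only on $H$, $\dt$, and $\tau_{\max}$, such that
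\begin{equation}
\label{eq:iss}
\|\tilde x_i(t)\|_2\le C\sum_{k=0}^t\lambda^k\|w_i(t-1-k)\|_2 .
\end{equation}
\item[(c)] If the generator meets a specification, then the reference satisfies~\eqref{eq:spec_gap}--\eqref{eq:spec_settle} with the same $\eta,\varepsilon_2,\ldots,\varepsilon_N$, with $\varepsilon_1+L/6$ in place of $\varepsilon_1$, and with settling times $s_i+L-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
We drop the index $i$ in (a) and (b).

(a) The sequences $D\kappa$ and $D^2\kappa$ sum to zero, and their absolute sums are $2/L$ and $4/L^2$. The generator's velocity lies in an interval of length $(1+2\eta)W$. Hence~\eqref{eq:flat} and~\eqref{eq:margin} give $|u^r|\le\bar u-\gamma(H)$. In particular, $\tilde u_{-1}^\star=0$ satisfies the tightened input limits.

We show by induction that $\tilde u_t^a$ is feasible. It satisfies the terminal constraint by linearity. For every $k$,
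\begin{equation*}
|u^r(t+k)+(S\tilde u_{t-1}^\star)(k)|\le\bar u-\gamma(k+1),
\end{equation*}
by the previous problem if $k<H-1$ and by the bound on $u^r$ if $k=H-1$. Adding $(Kw(t-1))(k)$ increases the left side by at most $\gamma(k+1)-\gamma(k)$, as required.

(b) Let $J$ be the sum of the norm terms in the cost. By the triangle inequality and~\eqref{eq:weights}, $\tilde u_t^a$ minimizes $J$. Since $J$ is convex, it is at most $J(\tilde u_t^\star)$ on the feasible segment from $\tilde u_t^\star$ to $\tilde u_t^a$. Optimality then implies that $\tilde u_t^\star$ has the least Euclidean norm on this segment, so
\begin{equation}
\label{eq:firm}
\|\tilde u_t^\star\|_2^2\le\langle\tilde u_t^\star,\tilde u_t^a\rangle .
\end{equation}
Put $G_t=\tilde u_t^\star(\tilde u_t^\star)^\top/\langle\tilde u_t^\star,\tilde u_t^a\rangle$, or $G_t=0$ if $\tilde u_t^\star=0$. Then $0\preceq G_t\preceq I$ and
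\begin{equation}
\label{eq:ltv}
\tilde u_t^\star=G_tS\tilde u_{t-1}^\star+G_tKw(t-1).
\end{equation}
Consider any $\phi_0\in\R^H$, and let $\phi_k=G_{t+k}S\phi_{k-1}$ and $\psi_k=\phi_k-S\phi_{k-1}$. Because $0\preceq G_{t+k}\preceq I$, we have $\|\phi_k\|_2^2+\|\psi_k\|_2^2\le\|\phi_{k-1}\|_2^2$. Because $S^H=0$, we have $\phi_H=\sum_{k=1}^HS^{H-k}\psi_k$. Therefore
\begin{equation*}
\|\phi_H\|_2^2\le H\sum_{k=1}^H\|\psi_k\|_2^2\le H\big(\|\phi_0\|_2^2-\|\phi_H\|_2^2\big).
\end{equation*}
Thus each factor $G_tS$ has norm at most one, and each product of $H$ consecutive factors has norm at most $\sqrt{H/(H+1)}$. The matrix $K$ is continuous in $\tau\in[\dt,\tau_{\max}]$, so it is uniformly bounded. Unrolling~\eqref{eq:ltv} gives a bound of the form~\eqref{eq:iss} for $\|\tilde u_t^\star\|_2$.

The acceleration deviation $\tilde a$ is driven by $\tilde u_t^\star(0)$ and $w$ through a filter with pole $1-\dt/\tau\in[0,1-\dt/\tau_{\max}]$, so it obeys a bound of the same form. Along the optimal plan, the acceleration deviation is at most $M=\max(|\tilde a(t)|,\|\tilde u_t^\star\|_2)$ in magnitude. Summing backward from $\tilde x^p(H)=0$ gives $|\tilde v(t)|\le H\dt M$ and $|\tilde p(t)|\le(H\dt)^2M$, which proves~\eqref{eq:iss}.

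(c) The kernel $\kappa$ is a symmetric probability distribution supported on $|k|\le L-1$. Convolution with it preserves~\eqref{eq:spec_vel}, preserves~\eqref{eq:spec_gap} for $i\ge2$, and leaves affine sequences unchanged, which gives the settling times. The additional error in the first gap is
\begin{equation*}
|p_0-\kappa*p_0|\le\dt\,W\sum_{k=1}^{L-1}k\kappa(k)\le\frac{L}{6}\dt\,W,
\end{equation*}
since $|p_0(t+k)-2p_0(t)+p_0(t-k)|\le k\dt\,W$.
\end{proof}

\begin{remark}
The proof does not use the values of the neighbors' plans, so these may be late or lost. They influence how a vehicle returns to its reference but cannot pull it away, and coordination is carried by the generator. The cost enters only through~\eqref{eq:firm}. If this convex inequality, which $\tilde u_t^a$ satisfies, is added as a constraint, then the theorem holds without~\eqref{eq:weights} for any continuous cost, including a quadratic one.
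\end{remark}

\subsection{Analysis of the Information Constraints}

It remains to decide which specifications a causal controller can meet. Define
\begin{equation*}
\alpha_i=d_i-\Theta_i,\qquad\beta_i=s_i-\Theta_i,\qquad\alpha_0=\beta_0=0,
\end{equation*}
the amounts by which the latency and the settling time exceed the accumulated headway. Let $\rho(n,i)$ be the sum of $\varepsilon_j$ over $\min(n,i)<j\le\max(n,i)$. We will show that the answer is given by the inequalities
\begin{equation}
\label{eq:star}
\alpha_n^++\beta_i^-\le\rho(n,i)+\eta(\beta_i-\alpha_n)^+,\quad 0\le n,i\le N .
\end{equation}

The headways are removed by the change of variables
\begin{equation*}
z_i(k)=\big(p_i(k+\Theta_i)+i\delta\big)/\dt .
\end{equation*}
The increments of $z_i$ are velocities, and $e_i(k+\Theta_{i-1})=\dt(z_{i-1}(k)-z_i(k))$. We call $h=(i,k)\in\{0,\ldots,N\}\times\Z$ a \emph{node} and write $z(h)=z_i(k)$. Its \emph{level} is $\lev h=k-\alpha_i$. Causality says exactly that $z(h)$ depends on $z_0$ only up to timestep $\lev h$.

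For a leader path $\xi:\Z\to\R$ and $l=\lev h$, define the constant-velocity extrapolation
\begin{equation*}
E(h,\xi)=\xi(l)+\alpha_i\big(\xi(l)-\xi(l-1)\big).
\end{equation*}
The pair $(h,\xi)$ is \emph{pinned} if $\xi$ is affine on the window $[k-\beta_i,k-\alpha_i]$. In that case $E(h,\xi)$ is the value at $k$ of this affine function. Leader nodes are always pinned, with $E((0,k),\xi)=\xi(k)$. Finally, for $g=(n,m)$ and $h=(i,k)$, let
\begin{equation*}
c(g,h)=\rho(n,i)+(k-m)^++\eta|k-m| .
\end{equation*}
The function $c$ satisfies the triangle inequality and $c(h,h)=0$, but it is not symmetric.

\begin{lemma}
\label{lem:reform}
A causal controller satisfies~\eqref{eq:spec_settle} if and only if $z(h)=E(h,z_0)$ whenever $(h,z_0)$ is pinned. On the interval $[0,1]$, it satisfies~\eqref{eq:spec_gap} and~\eqref{eq:spec_vel} if and only if
\begin{equation}
\label{eq:lip}
z(h)-z(g)\le c(g,h)\quad\text{for all nodes }g,h .
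\end{equation}
\end{lemma}
\begin{proof}
Let $(h,z_0)$ be pinned, with $h=(i,k)$ and $i\ge1$. Continuing $z_0$ at constant velocity after $\lev h$ does not change $z(h)$. For the new maneuver, \eqref{eq:spec_settle} with $T=k-\beta_i$ and $t=k+\Theta_i$ reads $z(h)=E(h,z_0)$. Conversely, if $v_0$ is constant from $T$ on, then $((i,k),z_0)$ is pinned for all $k\ge T+\beta_i$, which gives~\eqref{eq:spec_settle}.

On $[0,1]$, the other two requirements read $|z_{i-1}(k)-z_i(k)|\le\varepsilon_i$ and $-\eta\le Dz_i(k)\le1+\eta$, and the leader satisfies the second automatically. These are the cases of~\eqref{eq:lip} for adjacent nodes. Summing them along a path gives the remaining cases.
\end{proof}

A leader path is \emph{binary} if all its increments are $0$ or $1$. For binary $\xi$, a \emph{continuation} of $(g,\xi)$ is a pinned pair $(h,\xi')$ such that $\lev h\ge\lev g$ and $\xi'$ is a binary path agreeing with $\xi$ up to timestep $\lev g$. It describes a future obligation that the information available at $g$ cannot exclude. The next lemma shows that one value at $g$ is compatible with all of these obligations.

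\begin{lemma}
\label{lem:key}
If~\eqref{eq:star} holds and $(h,\xi')$ is a continuation of $(g,\xi)$, then
\begin{equation*}
-c(h,g)\le E(h,\xi')-E(g,\xi)\le c(g,h).
\end{equation*}
\end{lemma}
\begin{proof}
Shift time and position so that $\lev g=0$ and $\xi(0)=0$. Then $g=(n,\alpha_n)$ for some $n$, and $E(g,\xi)=b\alpha_n$ with $b=\xi(0)-\xi(-1)\in\{0,1\}$. Write $h=(i,k)$ and $X=E(h,\xi')-E(g,\xi)$.

Suppose $k<\beta_i$. The window of $h$ then contains $[-1,0]$, so $E(h,\xi')=bk$. Hence $X=b(k-\alpha_n)$, which lies between $-(\alpha_n-k)^+$ and $(k-\alpha_n)^+$.

Suppose $k\ge\beta_i$. Then $E(h,\xi')=\xi'(k-\beta_i)+b'\beta_i$, where $b'\in\{0,1\}$ and $0\le\xi'(k-\beta_i)\le k-\beta_i$. It follows that
\begin{equation*}
-\beta_i^-\le E(h,\xi')\le k+\beta_i^- .
\end{equation*}
Since $\alpha_n-\alpha_n^+\le b\alpha_n\le\alpha_n^+$, we obtain
\begin{equation*}
-(\alpha_n^++\beta_i^-)\le X\le(k-\alpha_n)+(\alpha_n^++\beta_i^-).
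\end{equation*}
By~\eqref{eq:star} and $k\ge\beta_i$, we have $\alpha_n^++\beta_i^-\le\rho(n,i)+\eta|k-\alpha_n|$, which gives both bounds.
\end{proof}

We now construct a controller for binary leaders. The construction applies the Lipschitz extension formula of McShane~\cite{mcshane1934} twice, first over possible futures and then along the actual path. The first step is what makes the result causal.

\begin{lemma}
\label{lem:binary}
If~\eqref{eq:star} holds, there are real numbers $Z(h,\xi)$, defined for all nodes $h$ and binary paths $\xi$, such that:
\begin{enumerate}
\item[(a)] $Z(h,\xi)-E(h,\xi)$ depends only on the increments $D\xi(t)$ with $t<\lev h$;
\item[(b)] $Z(h,\xi)=E(h,\xi)$ whenever $(h,\xi)$ is pinned;
\item[(c)] $Z(h,\xi)-Z(g,\xi)\le c(g,h)$ for all $g$ and $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define
\begin{align}
F(g,\xi)&=\inf_{(f,\xi')}\big\{E(f,\xi')+c(f,g)\big\},\label{eq:F}\\
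Z(h,\xi)&=\inf_g\big\{F(g,\xi)+c(g,h)\big\},\label{eq:Z}
\end{align}
where the first infimum is over the continuations of $(g,\xi)$ and the second is over all nodes. The pair $((0,\lev g),\xi)$ is a continuation, so by Lemma~\ref{lem:key},
\begin{equation}
\label{eq:FE}
E(g,\xi)\le F(g,\xi)<\infty .
\end{equation}

If $\lev g>\lev h$, every continuation of $(g,\xi)$ is also a continuation of $(h,\xi)$. The triangle inequality then gives $F(h,\xi)\le F(g,\xi)+c(g,h)$, so in~\eqref{eq:Z} such a node $g$ does no better than $h$ itself. The infimum may therefore be restricted to $\lev g\le\lev h$. Since $F(g,\xi)$ depends on $\xi$ only up to $\lev g$, the value $Z(h,\xi)$ depends on $\xi$ only up to $\lev h$. Adding a constant to $\xi$ adds the same constant to $E$, $F$, and $Z$. This proves (a).

Let $(h,\xi)$ be pinned. It is its own continuation, so $Z(h,\xi)\le F(h,\xi)\le E(h,\xi)$. It is also a continuation of $(g,\xi)$ whenever $\lev g\le\lev h$. For such $g$, Lemma~\ref{lem:key} and~\eqref{eq:FE} give
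\begin{equation*}
E(h,\xi)\le E(g,\xi)+c(g,h)\le F(g,\xi)+c(g,h).
\end{equation*}
Taking the restricted infimum proves (b).

Finally, the triangle inequality applied to~\eqref{eq:Z} gives $Z(h,\xi)\le Z(g,\xi)+c(g,h)$. By (b), $Z$ is finite at leader nodes, so it is finite everywhere and (c) holds.
\end{proof}

\subsection{A Necessary and Sufficient Condition for Platoon Performance}

General maneuvers are reduced to binary ones by threshold decomposition, a device from the theory of stack filters~\cite{wendt1986}. The resulting controller does not need to know the leader's velocity range.

\begin{theorem}
\label{thm:main}
Consider any topology, any integer headways, and any specification, with no disturbances or input limits. If~\eqref{eq:star} holds, then one causal controller meets the specification on every velocity interval. If~\eqref{eq:star} fails, then no causal controller meets it on any interval of positive length.
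\end{theorem}
\begin{proof}
Assume~\eqref{eq:star}. Given a maneuver and a threshold $\nu\in\R$, let $\xi^\nu$ be the binary path with $\xi^\nu(0)=0$ and $D\xi^\nu(t)=1$ exactly when $v_0(t)>\nu$. Define the controller by
\begin{equation}
\label{eq:controller}
z(h)=E(h,z_0)+\int_\R\big(Z(h,\xi^\nu)-E(h,\xi^\nu)\big)\,d\nu .
\end{equation}
By Lemma~\ref{lem:binary}(a), the integrand depends only on the velocities $v_0(t)$ with $t<\lev h$. These take finitely many values, so the integrand is a step function of $\nu$. It vanishes when $\nu$ is below or above all of these values, because $(h,\xi^\nu)$ is then pinned. Thus~\eqref{eq:controller} is well defined and causal. If $(h,z_0)$ is pinned, then so is every $(h,\xi^\nu)$, and $z(h)=E(h,z_0)$. By Lemma~\ref{lem:reform}, the settling times are met.

Now let $v_0$ take values in $[\vlo,\vhi]$. Then
\begin{equation*}
z_0(k)=z_0(0)+\vlo k+\int_{\vlo}^{\vhi}\xi^\nu(k)\,d\nu .
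\end{equation*}
The map $E(h,\cdot)$ is linear and reproduces affine paths, so~\eqref{eq:controller} becomes
\begin{equation*}
z_i(k)=z_0(0)+\vlo k+\int_{\vlo}^{\vhi}Z\big((i,k),\xi^\nu\big)\,d\nu .
\end{equation*}
Integrating Lemma~\ref{lem:binary}(c) for adjacent nodes gives $|z_{i-1}(k)-z_i(k)|\le\varepsilon_iW$ and $-\eta W\le Dz_i(k)-\vlo\le(1+\eta)W$. These are~\eqref{eq:spec_gap} and~\eqref{eq:spec_vel}.

Conversely, suppose a causal controller meets the specification on an interval with $W>0$. Replacing each $z_i(k)$ by $(z_i(k)-\vlo k)/W$, we may take the interval to be $[0,1]$. Fix $n$ and $i$. For the velocity step $z_0(k)=k^+$, Lemma~\ref{lem:reform} gives
\begin{equation*}
z_n(k)=0\ \text{ for }k\le\alpha_n,\qquad z_i(k)=k\ \text{ for }k\ge\beta_i .
\end{equation*}
There is nothing to prove if $\alpha_n\le0\le\beta_i$, which leaves three cases.

If $\alpha_n>0$ and $\beta_i\ge0$, let $k=\max(\alpha_n,\beta_i)$. Inequality~\eqref{eq:lip} for $g=(n,\alpha_n)$ and $h=(i,k)$ reads $k\le\rho(n,i)+(1+\eta)(k-\alpha_n)$, which is~\eqref{eq:star}.

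If $\alpha_n\le0$ and $\beta_i<0$, let $k=\min(\alpha_n,\beta_i)$. Inequality~\eqref{eq:lip} for $g=(i,\beta_i)$ and $h=(n,k)$ reads $-\beta_i\le\rho(n,i)+\eta(\beta_i-k)$, which is~\eqref{eq:star}.

If $\beta_i<0<\alpha_n$, use the velocity pulse $z_0(k)=\min(k^+,\alpha_n-\beta_i)$ instead. Lemma~\ref{lem:reform} gives $z_n(\alpha_n)=0$ and $z_i(\alpha_n)=\alpha_n-\beta_i$. Hence $\alpha_n-\beta_i\le\rho(n,i)$, which is again~\eqref{eq:star}.
\end{proof}

Using~\eqref{eq:controller} as the generator, Algorithm~\ref{alg:dmpc} attains every specification that satisfies~\eqref{eq:star}, with the extra preview $H+L-2$ and the offsets in Theorem~\ref{thm:dmpc}. Each inequality in~\eqref{eq:star} contains only one settling time. Thus, for given gains and overshoot, all vehicles can attain their individually shortest settling times together.

\begin{corollary}
\label{cor:extremes}
In the setting of Theorem~\ref{thm:main}:
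\begin{enumerate}
\item[(a)] Zero overshoot is attainable with some spacing gains if and only if $d_i\le\Theta_i\le s_i$ for all followers. In that case it is attainable with zero spacing error.
\item[(b)] For any $\eta>0$, a common gain $\varepsilon_i=\varepsilon$ is attainable with some settling times if and only if $\varepsilon\ge\max_{n\ge1}(d_n-\Theta_n)^+/n$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $\eta=0$ and $n=i$, \eqref{eq:star} requires $\alpha_i\le0\le\beta_i$, and then all its left sides vanish. In (b), the stated bound is~\eqref{eq:star} for $i=0$, and the other inequalities hold once every $\beta_i$ with $i\ge1$ is large.
\end{proof}

\begin{remark}
Part (a) shows in what sense the doubt about CDH in~\cite{shaham2024} is justified. Unless the preview covers the delay of the whole platoon, a CDH platoon that settles in finite time must overshoot. By part (b), however, the overshoot can be arbitrarily small, with bounded spacing gains, whenever $\ell_n/n$ is bounded.
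\end{remark}

\begin{remark}
The lower bound applies also to controllers that obey input limits, and it does not rely on jumps in the leader's velocity. If the step and the pulse are convolved with $\kappa$, they are unchanged at distance $L-1$ or more from their corners. The same three cases then give~\eqref{eq:star} with every $\alpha_n$ decreased and every $\beta_i$ increased by $L-1$.
\end{remark}

\begin{remark}
Suppose packet losses or topology changes follow an unknown pattern from a given class. Let $\ell_i<\infty$ be the largest delay from the leader to vehicle $i$, over all patterns and release times. Then Theorem~\ref{thm:main} holds unchanged for specifications that must be met under every pattern. Indeed, \eqref{eq:controller} uses only data that are certain to have arrived. For the converse, given $n$ and $i$, start the test maneuver at a time and under a pattern for which $\ell_n$ is attained.
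\end{remark}

\begin{remark}
The controller~\eqref{eq:controller} is a finite computation. Let $g$ belong to vehicle $n$, and suppose the last increment $b$ of $\xi$ before $\lev g$ has been held for $r$ steps. Minimizing in the two cases of Lemma~\ref{lem:key} shows that $F(g,\xi)-\xi(\lev g)$ is the minimum over $j$ of $\rho(n,j)$ plus the smaller of
\begin{gather*}
b\alpha_n+(b+\eta)\big(\max(\alpha_j,\beta_j-r)-\alpha_n\big)^+\\
\text{and}\quad\eta(\beta_j-\alpha_n)^+-\beta_j^- .
\end{gather*}
In~\eqref{eq:Z}, with $h=(i,k)$ and $g=(n,m)$, the objective is nonincreasing in $m$ while $m\le k$ and $\lev g$ precedes the first velocity change. Hence only finitely many nodes matter.
\end{remark}


\section{EXAMPLES}
\label{sec:examples}

\subsection{Uniform Platoons}

Consider PF or BD with a delay of $\ell$ timesteps per link and $\pi=3$, so that $d_i=\ell i$. Here the optimal controller has a simple linear form.

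\begin{corollary}
\label{cor:chain}
Let $\theta_i=\theta$, $\varepsilon_i=\varepsilon$, and $s_i=\sigma i$ for an integer $\sigma>\ell$, and let $N\ge\max(\sigma,\theta)$. The specification is attainable if and only if
\begin{equation}
\label{eq:chain}
\eta\ge\frac{\operatorname{dist}(\theta,[\ell,\sigma])}{\sigma-\ell},\qquad
\varepsilon\ge\frac{\big((\ell-\theta)(\sigma-\theta)\big)^+}{\sigma-\ell}.
\end{equation}
For $\theta\notin[\ell,\sigma]$, both bounds are attained by
\begin{equation}
\label{eq:twowave}
p_i(t)=\mu\,p_0(t-\ell i)+(1-\mu)\,p_0(t-\sigma i)-i\delta,
\end{equation}
where $\mu=(\sigma-\theta)/(\sigma-\ell)$.
\end{corollary}
\begin{proof}
The case $\theta\in[\ell,\sigma]$ is Corollary~\ref{cor:extremes}(a). Otherwise $\alpha=\ell-\theta$ and $\beta=\sigma-\theta$ have the same sign, and $\alpha_n=\alpha n$, $\beta_i=\beta i$. Taking $(n,i)=(1,1)$ and $(n,i)=(|\beta|,|\alpha|)$ in~\eqref{eq:star} gives the two bounds.

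The controller~\eqref{eq:twowave} is causal and has $z_i(k)=\mu z_0(k-\alpha i)+(1-\mu)z_0(k-\beta i)$. It meets the settling times because $\mu\alpha+(1-\mu)\beta=0$. One of its two weights is negative, with magnitude equal to the first bound, which gives~\eqref{eq:spec_vel}. Finally, $z_{i-1}(k)-z_i(k)$ is $\alpha\beta/(\beta-\alpha)$ times a difference of two averages of $v_0$, which gives~\eqref{eq:spec_gap}.
\end{proof}

Equation~\eqref{eq:twowave} sends a fast and a slow copy of the leader's trajectory down the platoon. The linear schemes of~\cite{peters2014} also combine a relayed leader signal with one that travels at another speed. The point of~\eqref{eq:twowave} is that no controller does better. Under PF it needs two relayed numbers per timestep and no knowledge of $i$ or $N$. The terminal constraint of~\cite{shaham2024} corresponds to the limit $\sigma\to\ell=1$, in which~\eqref{eq:chain} diverges unless $\theta=1$.

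The same generator works for real headways, for the instantaneous spacing error, and on every topology considered in~\cite{shaham2024}.

\begin{corollary}
\label{cor:string}
Suppose each follower hears some preceding vehicle with unit delay and uses the headway $\theta\dt$, where $\theta\ge0$ is real. Choose an integer $\sigma\ge\max(2,\theta)$ and set $\eta=(1-\theta)^+/(\sigma-1)$. Run Algorithm~\ref{alg:dmpc} with preview $H+L+1$ and generator~\eqref{eq:twowave} with $\ell=1$. If the leader's velocity stays in an interval of length $W$ and~\eqref{eq:weights} and~\eqref{eq:margin} hold, then all local problems are feasible, and for every $p\in[1,\infty]$,
\begin{equation*}
\|a_i\|_p\le(1+2\eta)\|a_0\|_p+C'\|w_i\|_p .
\end{equation*}
Moreover, for $i\ge2$,
\begin{multline*}
\|p_{i-1}-p_i-\theta\dt\,v_i-\delta\|_\infty\\
\le(1+2\eta)\sigma\dt\,W+C'\max_j\|w_j\|_\infty,
\end{multline*}
and for $i=1$ the same holds with $L\dt\,W/6$ added. The norms are taken over time, and $C'$ does not depend on $i$, $N$, or the topology.
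\end{corollary}
\begin{proof}
By induction, $\ell_i\le i$, so the generator is causal for $\pi=3$. Its weights satisfy $|\mu|+|1-\mu|=1+2\eta$. This gives~\eqref{eq:spec_vel}, and hence Assumption~\ref{ass:dmpc}, as well as $\|a_i^r\|_p\le(1+2\eta)\|a_0\|_p$. The generator's instantaneous spacing error is $\dt$ times a linear combination of leader velocities. The coefficients sum to $\mu+(1-\mu)\sigma-\theta=0$, and their absolute sum is at most $(1+2\eta)(\sigma+\theta)$. This error is therefore at most $(1+2\eta)\sigma\dt\,W$. Smoothing affects it as in the proof of Theorem~\ref{thm:dmpc}(c). Parts (a) and (b) of that theorem, which do not involve the headways, and Young's convolution inequality complete the proof.
\end{proof}

Thus the acceleration gain is one whenever the headway is at least $\dt$, and it is arbitrarily close to one under CDH. As an illustration, take the simulation parameters of~\cite{shaham2024}: $\dt=0.1\,$s, $\tau_i\le0.9\,$s, $\bar u_i=3\,$m/s$^2$, and $W=2\,$m/s. For CDH with $\sigma=3$ and $L=25$, the left side of~\eqref{eq:margin} is below $2.76\,$m/s$^2$. Starting in formation and without disturbances, every gap between followers then stays within $0.3\,$m of its target, for every $N$ and every maneuver in that velocity range.

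\subsection{A Topology That Requires Nonlinear Control}

Linear control is optimal in Corollary~\ref{cor:chain}, but not in general. Call a controller linear time-invariant (LTI) if each $v_i$ is the convolution of $v_0$ with a fixed sequence. Add the edges $(3j,3j+2)$, $j\ge0$, to the PF topology, and take unit delays and $\pi=3$. Then
\begin{equation*}
d_{3j}=2j,\qquad d_{3j+1}=d_{3j+2}=2j+1 .
\end{equation*}
Under CDH, the least common spacing gain is $1$ by Corollary~\ref{cor:extremes}(b).

\begin{theorem}
\label{thm:linear}
On this topology, let $N$ be a multiple of $9$, $\theta_i=0$, $\varepsilon_i=1$, and $s_i=2i$. A causal controller attains $\eta=1$, whereas every causal LTI controller requires $\eta\ge2N/9-1$.
\end{theorem}
\begin{proof}
Here $\alpha_n=d_n$ and $\beta_i=2i$. With $j=\lfloor n/3\rfloor$, we have $n-\alpha_n\ge j$ and $2\alpha_n-n\le j+1$. If $i\le j$, the first inequality gives $\alpha_n\le n-i$. If $i>j$, the second gives $\alpha_n\le(n-i)+(2i-\alpha_n)$. Hence~\eqref{eq:star} holds with $\eta=1$.

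Now take an LTI controller that meets the specification on $[0,1]$ for some $\eta$. Let $m=N/3$, and apply the step $z_0(k)=k^+$. For $i\le m$, vehicle $i$ has $z_i(2i)=2i$, so the spacing bound gives
\begin{equation*}
z_m(2i)\ge3i-m .
\end{equation*}
For $m/3\le i<m$, vehicle $3i+1$ lies behind vehicle $m$ and has $z_{3i+1}(2i+1)=0$, so
\begin{equation*}
z_m(2i+1)\le3i+1-m .
\end{equation*}
For these $2N/9$ values of $i$, it follows that $v_m(2i)\le1$ and $v_m(2i+1)\ge2$. The impulse response from $v_0$ to $v_m$ is therefore at least $1$ at each of the lags $2i+1$. Let $v_0$ equal $1$ at the timesteps $-(2i+1)$ and $0$ elsewhere. Then $v_m(0)\ge2N/9$, and~\eqref{eq:spec_vel} gives the claim.
\end{proof}


\section{CONCLUSIONS}

This paper gives an exact condition for a disturbance-free platoon with integer headways and no input limits to meet prescribed bounds on spacing error, overshoot, and settling time. The topology enters only through each vehicle's latency from the leader. With a fixed additional preview and a bounded range of leader velocities, a DMPC algorithm attains these bounds under input limits and small disturbances, up to terms that do not grow with the platoon. It has length-independent gains under both CTH and CDH.

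Several questions remain. Under input limits, the upper and lower bounds differ by offsets that depend on $H$ and $L$, and $L$ grows with the leader's velocity range. An exact characterization with input limits would matter most for emergency braking, where little preview is available. Initial errors are measured here relative to the reference, so small gap errors that accumulate along the platoon are not covered. Finally, the leader is the only source of large maneuvers in our model, and it would be useful to find the counterpart of~\eqref{eq:star} when any vehicle may be forced to brake.


\end{document}
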